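\documentclass[preprint,amsmath,amssymb]{revtex4}
\usepackage{mathrsfs}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\partial}
\newcommand{\ex}{{\setminus 2}}
\newcommand{\Fc}{{\mathscr F}}
\newcommand{\Err}{{\mathscr E}}
\newcommand{\M}{{\mathscr M}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\pf}{\noindent{\bf Proof.\ }}
\newcommand{\qed}{$\square$}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]

\begin{document}

\title{\bf Limits on the estimation of information flow\\ from a stationary trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Liang's formula gives the information flow between two components of a known
dynamical system. We ask how accurately it can be learned from a stationary
trajectory of length $\tau$. The systems have $n\ge3$ components and constant
nondegenerate noise. The drift is unknown, but lies in an arbitrarily small
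$C^m$ neighborhood of a dissipative reference drift whose stationary
log-density is a polynomial of degree at most four. We prove a lower bound on
the worst-case error of every estimator, for every $m\ge2$. For large $m$ we
attain it up to an arbitrarily small loss in the exponents. Near a stable
linear system the resulting rate is $\tau^{-\min\{1/2,\,1-R\}}$, where $R$ is
the multiple correlation of the source with the third components, given the
target. The square-root law thus breaks down at $R=1/2$. Near Liang's own
gradient system, with noise intensity $g$, the rate for four of the six flows
is $\exp(-2\sqrt{(\log\tau)/g})$, slower than any power of $\tau$. The cause is
the freezing of the source, which evaluates the drift at states the system
almost never visits. Under a unimodality condition, met in both examples, a
modified flow keeps the property of causality and the linear formula, and for
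large $m$ it can be estimated at nearly the square-root rate.
\end{abstract}

\maketitle

\section{Introduction}

Information flow is used as a quantitative measure of causality in climate
science, neuroscience and finance. In the formalism of Liang and
Kleeman~\cite{LK05}, it is the part of the entropy change of one component
that is due to another. Liang~\cite{Liang16} extended the formalism to
stochastic systems of any dimension, by freezing the source for an instant and
comparing the frozen evolution with the true one. The result is a closed
formula for the flow $T_{2\to1}$ from $x_2$ to $x_1$. It has the
\emph{property of causality}: it vanishes when the equation for $x_1$ does not
involve $x_2$. For a linear Gaussian system it reduces to
$a_{12}\sigma_{12}/\sigma_{11}$.

In applications the equations are seldom known, and the flow has to be
inferred from a record. For linear systems this is well understood. The
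estimators of \cite{Liang14,Liang21} are explicit, and Huang and
Liang~\cite{HL26} have proved a central limit theorem at the square-root rate
for independent Gaussian transition pairs. For nonlinear systems there are the
causal sensitivity method of Pires, Docquier and Vannitsem~\cite{Pires} and the
Koopman estimator of Huang, Liang and Navarra~\cite{HLN26}. Both work with
fitted regression functions, and both have been tested numerically on variants
of the gradient system of \cite{Liang16}. We know of no earlier result on the
accuracy that is possible when the form of the drift is not prescribed.

One might expect the square-root rate to survive, at least for very smooth
drifts close to a linear one, since the flow is a single number obtained by
averaging. In this study we show that it does not. We consider stationary
systems with $n\ge3$ components and constant nondegenerate noise, whose drift
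lies in a $C^m$ neighborhood of a dissipative reference system with a quadratic
or quartic log-density. We give a lower bound on the worst-case error of any
estimator, in terms of two explicit densities of the reference system. For
large $m$ the bound is attained, up to an arbitrarily small loss in the
exponents, by an estimator that knows neither the true drift nor the true
density. Near a linear system, the square-root rate is lost once a certain
partial correlation exceeds $1/2$. Near the gradient system of \cite{Liang16},
four of the six flows admit no power rate at all.

The mechanism has a counterpart in statistics, where averages under a poorly
sampled distribution are known to converge slowly; see Khan and
Tamer~\cite{KT} and Mou et al.~\cite{Mou}. The density ratio responsible in our
case appears in Theorem~3 of \cite{Pires}. Unlike in a regression problem, the
sampling density here is determined by the unknown drift, and it enters the
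flow through its marginals and their derivatives. We deal with this using
drifts that preserve a given density (as in \cite{Hwang}), comparison bounds
for the Fokker--Planck equation (cf.\ \cite{MPR,BKRS}), Le Cam's two-point
method~\cite{Tsybakov}, and kernel estimators for diffusions (cf.\ \cite{DR}).

Section~\ref{sect:snag} sets up the problem, and section~\ref{sect:density}
collects estimates on stationary densities. The lower bound is derived in
section~\ref{sect:lower} and the upper bound in section~\ref{sect:upper}. They
are applied in section~\ref{sect:apps}. Section~\ref{sect:repair} shows that,
under a unimodality condition, a different formula avoids the slow rates. The
study is summarized in section~\ref{sect:summary}.

\section{The snag in observing a frozen component}\label{sect:snag}

Consider, in $\R^n$ with $n\ge3$, the system
\begin{equation}\label{eq:sde}
dX=F(X)\,dt+B\,dw,\qquad G=BB^T,
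\end{equation}
where $w$ is a standard Wiener process and $B$ is a constant invertible matrix.
Let $\rho$ be its stationary density. For a nonempty set $I$ of indices,
$\rho_I$ is the marginal density of $x_I=(x_i)_{i\in I}$. In particular,
$\rho_\ex$ is the density of all components except $x_2$, and
$\rho_{2|1}=\rho_{12}/\rho_1$. As $G$ is constant, the noise term in Liang's
formula vanishes \cite[Sec.~VI]{Liang16}, and the flow from $x_2$ to $x_1$ is
\begin{equation}\label{eq:T}
T(F)=-\int\rho_{2|1}\,\D_1(F_1\rho_\ex)\,dx
    =\int F_1\,s\,\rho_{2|1}\rho_\ex\,dx,
\qquad s=\D_1\log\rho_{2|1}.
\end{equation}
Flows between other pairs are obtained by relabeling.

The average in (\ref{eq:T}) is taken with the \emph{frozen density}
$\rho_{2|1}\rho_\ex$. Under it, $x_2$ and $(x_3,\dots,x_n)$ are independent
given $x_1$. In two dimensions the frozen density is $\rho$ itself. In higher
dimensions it can give much more weight than $\rho$ to some states, and a
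trajectory carries almost no information about $F_1$ there.

To measure the effect, we fix a \emph{reference system}
\begin{equation}\label{eq:ref}
F^0=-(\tfrac12G+S)\nabla U,\qquad p=e^{-U},\qquad \int p\,dx=1.
\end{equation}
Here $S$ is a constant antisymmetric matrix and $U$ is a polynomial of degree
at most four. Its stationary density is $p$. We assume dissipativity in the
following form: for some positive definite quadratic form $W$ and some
$c_0,C_0>0$,
\begin{equation}\label{eq:A}
U\ge c_0|x|^2-C_0,\qquad
\nabla W\cdot(\tfrac12G\pm S)\nabla U\ge c_0|x|^2-C_0 ,
\end{equation}
with both signs. Every stable linear system is of this kind, and so is the
gradient system of \cite{Liang16} (see section~\ref{sect:apps}).

The true drift is known only to lie in
\[
\Fc=\Fc(m,\delta)=\Big\{F^0+u:\ u\in C^\infty(\R^n;\R^n),\quad
\sup_x|\D^\alpha u|\le\delta\ \text{ for all }|\alpha|\le m\Big\},
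\]
where $m\ge2$ is an integer and $\delta>0$. We observe all components of the
stationary solution of (\ref{eq:sde}) on $[0,\tau]$. The smallest achievable
worst-case error is
\[
\Err_\tau=\inf_{\hat T}\ \sup_{F\in\Fc}\ E_F|\hat T-T(F)|,
\]
where $\hat T$ ranges over all measurable functions of the record. We will
compare it with
\begin{equation}\label{eq:M}
\M_\theta(\tau)=\sup_{x\in\R^n}\ q(x)^\theta\,\min\{1,(\tau p(x))^{-1/2}\},
\qquad q=\frac{p_{12}\,p_\ex}{p_1},
\end{equation}
for $\theta$ near $1$. The function $q$ is the frozen density of the reference
system. The minimum in (\ref{eq:M}) is, roughly, the accuracy with which the
record determines the drift near $x$.

Throughout, $c$ and $C$ are positive constants that may depend on the reference
system, on $m$ and $\delta$, and on the small exponents in use. They never
depend on $F$, $x$ or $\tau$. We write $f\asymp f'$ if $cf'\le f\le Cf'$.

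\section{Stationary densities}\label{sect:density}

Let $L=\frac12G:\nabla^2+F\cdot\nabla$ be the generator for $F\in\Fc$. By
(\ref{eq:A}), $L(W^k)\le C_k-c_k|x|^{2k}$ for every integer $k\ge1$, uniformly
over $\Fc$. We use two standard consequences.

First, the process does not explode, and exactly one probability density solves
$L^*\rho=0$. It is smooth, positive and stationary, and each of its moments is
bounded uniformly over $\Fc$ \cite{BKRS}.

Second, the drifts are uniformly bounded on each ball, so the time-one
transition density has a uniform positive lower bound on each
ball~\cite{Aronson}. The constants in Harris' theorem depend only on those of
the Lyapunov and minorization conditions~\cite{HM}. Hence the law at time $t$,
started from $x$, is within $C(1+W(x))e^{-ct}$ of $\rho$ in total variation.
For bounded $f$, the stationary covariance of $f(X_0)$ and $f(X_t)$ is
therefore at most $\min\{\int f^2\rho,\ Ce^{-ct}\|f\|_\infty^2\}$ in modulus.
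Splitting the time integral at $t=c^{-1}\log\tau$ gives, for $\tau\ge2$,
\begin{equation}\label{eq:var}
\Var\Big(\frac1\tau\int_0^\tau f(X_t)\,dt\Big)
\le\frac C\tau\Big(\log\tau\int f^2\rho\,dx+\frac{\|f\|_\infty^2}\tau\Big).
\end{equation}

The next proposition says that a bounded change of drift hardly alters the
tails, on a logarithmic scale.

\begin{prop}\label{prop:tails}
Let $0<\eta<1$, $F\in\Fc$, and $\emptyset\ne J\subseteq I\subseteq\{1,\dots,n\}$.
\begin{itemize}
\item[(a)] $c\,p_I^{1+\eta}\le\rho_I\le C\,p_I^{1-\eta}$, and
$|\D^\alpha\rho_I|\le C\,p_I^{1-\eta}$ for $|\alpha|\le m$.
\item[(b)] The function $p_I^\eta$ is Lipschitz, and $p_J\ge c\,p_I^{1+\eta}$.
\item[(c)] $q\le C\,p_I^{1-\eta}$ for $I=1$, $12$ and $\ex$. Moreover,
$q\le Ce^{-c|x|^2}$.
\end{itemize}
\end{prop}

\pf
By (\ref{eq:A}), $p_I\le Ce^{-c|x_I|^2}$. So it is enough to treat small
$\eta$, and we may lose a fixed factor in $\eta$.

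\emph{The full density.} Write $F=F^0+u$ and
$\tilde L=\frac12G:\nabla^2-[(\frac12G-S)\nabla U]\cdot\nabla$. For a smooth
function $\Phi$ and a real number $\theta$, direct calculation gives
\begin{equation}\label{eq:barrier}
\frac{L^*(pe^{\theta\Phi})}{pe^{\theta\Phi}}
=\theta\tilde L\Phi+\frac{\theta^2}2\nabla\Phi\cdot G\nabla\Phi
-\nabla\cdot u+u\cdot\nabla U-\theta\,u\cdot\nabla\Phi .
\end{equation}
Take $\Phi=U+MW$. Since $|\nabla^2U|\le C(1+|x|^2)$, condition (\ref{eq:A})
shows that, for a large constant $M$,
\[
\tilde L\Phi\le C-c(|\nabla U|^2+|x|^2),\qquad
|\nabla\Phi|^2\le C(|\nabla U|^2+|x|^2).
\]
Fix a small $\epsilon>0$. For $\theta=\pm\epsilon$, the first term on the right
of (\ref{eq:barrier}) dominates the others outside a closed ball $\mathcal B$
that does not depend on $F$. Thus $f_\pm=pe^{\pm\epsilon\Phi}$ satisfy
$L^*f_+\le0\le L^*f_-$ outside $\mathcal B$.

Enlarge $\mathcal B$ so that $LW<0$ outside it and
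$\int_{\mathcal B}\rho\ge1/2$. By Harnack's inequality \cite[Thm.~8.20]{GT},
$\rho\asymp1$ on $\mathcal B$. Hence $K^{-1}f_-<\rho<Kf_+$ on $\mathcal B$, for
some $K$ independent of $F$.

Let $v$ be either $\rho-Kf_+$ or $K^{-1}f_--\rho$. Then $v<0$ on $\mathcal B$
and $L^*v\ge0$ outside it. Kato's inequality gives
$L^*v_+\ge{\bf1}_{\{v>0\}}L^*v\ge0$ in the sense of distributions. We test this
against $W$ times a cutoff. The cutoff can be removed, because $F$ grows
polynomially and $v_+\le\rho+K^{-1}f_-$ has all moments. This yields
$\int v_+\,LW\,dx\ge0$. But $LW<0$ wherever $v>0$, so $v_+=0$. Since
$\Phi\le C_1U+C$ with $C_1$ independent of $\epsilon$, we obtain
$c\,p^{1+\eta}\le\rho\le C\,p^{1-\eta}$.

For the derivatives, rescale the ball of radius $(1+|x|)^{-3}$ about $x$ to unit
size. The coefficients of the equation $L^*\rho=0$ are then bounded in
$C^{m-1}$, and $U$ varies by $O(1)$ on the ball. The interior Schauder
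estimates \cite[Ch.~6]{GT} give
$|\D^\alpha\rho(x)|\le C(1+|x|)^{3m}p(x)^{1-\eta}$. The polynomial factor is
absorbed by a further small power of $p$.

\emph{Marginals.} Let integrals be over the coordinates in $I\setminus J$.
Since $\int p_I^{1/2}\le C$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\int p_I^{1-\eta}\le C\,p_J^{1-2\eta},\qquad
\int p_I^{1+\eta}\ge c\,p_J^{1+2\eta}.
\end{equation}
Integrating the bounds for the full density now proves (a).

For $F=F^0$, (a) gives $|\nabla p_I|\le Cp_I^{1-\eta}$, so $p_I^\eta$ is
Lipschitz. Therefore $p_I\ge p_I(x)/2$ on a ball of radius $c\,p_I(x)^\eta$
about $x$. Integration over this ball in the coordinates $I\setminus J$ gives
$p_J\ge c\,p_I^{1+n\eta}$, which proves (b).

By (b), $p_\ex\le Cp_1^{1-\eta}$. Hence
$q\le Cp_{12}\,p_1^{-\eta}\le Cp_{12}^{1-2\eta}$. The same holds with $12$ and
$\ex$ exchanged, and the case $I=1$ follows from (b). Multiplying the bounds
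for $12$ and $\ex$ gives the Gaussian decay.
\qed

Call a function \emph{mild} if, for each $\eta>0$, its modulus is at most
$Cq^{-\eta}$. Sums and products of mild functions are mild. By
Proposition~\ref{prop:tails}, polynomials are mild. So are the derivatives of
orders $1,\dots,m$ of $\log\rho_1$, $\log\rho_{12}$ and $\log\rho_\ex$,
uniformly over $\Fc$. Both integrands in (\ref{eq:T}) are bounded by
$Cq^{1-\eta}$, which justifies the integration by parts there.

\section{The lower bound}\label{sect:lower}

\subsection{Derivation}

\begin{thm}\label{thm:lower}
Fix a reference system satisfying (\ref{eq:ref})--(\ref{eq:A}), and let
$m\ge2$, $\delta>0$ and $\eta>0$. Then, for all $\tau\ge1$,
\[
\Err_\tau\ge c\,\M_{1+\eta}(\tau).
\]
More precisely, for every $x^*\in\R^n$ there are two drifts in $\Fc$ such that
\begin{itemize}
\item[(i)] they have the same stationary density;
\item[(ii)] the laws of their records are at total variation distance at most
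$1/2$;
\item[(iii)] their flows differ by at least
$c\,q(x^*)^{1+\eta}\min\{1,(\tau p(x^*))^{-1/2}\}$.
\end{itemize}
\end{thm}

\noindent Remark: The two drifts differ by a small vortex at $x^*$. For the
reference system itself, the flow may fail to respond to such a vortex. A
preliminary tilt of the density removes this degeneracy, so the theorem needs
no further hypothesis.

\pf
Write $q_*=q(x^*)$. All constants below are independent of $x^*$.

\emph{Step 1: the response to a vortex.} Let $F\in\Fc$ have stationary density
$\rho$. For smooth compactly supported $\psi$, put
\begin{equation}\label{eq:vortex}
v=\rho^{-1}\big(\D_2(\rho\psi),\,-\D_1(\rho\psi),\,0,\dots,0\big).
\end{equation}
Since $\nabla\cdot(\rho v)=0$, the drift $F+v$ also has stationary density
$\rho$. Only the factor $F_1$ in (\ref{eq:T}) changes. An integration by parts
in $x_2$ gives
\begin{equation}\label{eq:response}
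T(F+v)-T(F)=-\int\psi\,D\,\rho_{2|1}\rho_\ex\,dx,
\end{equation}
where
\[
D=\D_2s+\mu s,\qquad \mu=\D_2\log(\rho_{12}/\rho).
\]

\emph{Step 2: a tilt that makes $D(x^*)$ nonzero.} Let $t=x_2-x_2^*$, and let
$\langle\cdot\rangle$ denote the average over $x_2$ with density
$p_{2|1}(\cdot\,|x_1^*)$. Define
\[
a=\langle1-\cos t\rangle,\qquad b=\langle\sin t\rangle,\qquad
f(t)=a\sin t-b(1-\cos t).
\]
Then $f(0)=0$, $f'(0)=a$ and $\langle f\rangle=0$. The function $f$ and all its
derivatives are bounded by $4$.

We first bound $a$ from below. Let
$\mathcal J=\langle(\D_2\log p_{12})^2\rangle$. Integration by parts, the
Cauchy--Schwarz inequality and $\sin^2t\le2(1-\cos t)$ give
\[
1-a=\langle\cos t\rangle=-\langle\sin t\;\D_2\log p_{12}\rangle
\le\sqrt{2a\mathcal J}.
\]
Thus $a\ge\min\{1/2,1/(8\mathcal J)\}$. By Proposition~\ref{prop:tails}(a) and
(\ref{eq:holder}), $\mathcal J$ is at most a constant times an arbitrarily
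small negative power of $p_1(x_1^*)$. By Proposition~\ref{prop:tails}(c),
therefore,
\begin{equation}\label{eq:a}
a\ge c\,q_*^\eta .
\end{equation}

Now set
\[
\varphi=\epsilon\sin(x_1-x_1^*)\,f(x_2-x_2^*),\qquad
F^\varphi=F^0-(\tfrac12G+S)\nabla\varphi .
\]
Fix $\epsilon\in(0,1]$, independent of $x^*$, so that
$F^\varphi\in\Fc(m',\delta/2)$ for every $m'$. The stationary density of
$F^\varphi$ is proportional to $pe^{-\varphi}$. Because $\varphi$ depends only
on $(x_1,x_2)$, the function $\mu$ is the same for $F^\varphi$ as for $F^0$.
The new conditional density is
\[
p_{2|1}e^{-\varphi}/Z(x_1),\qquad Z(x_1)=\int p_{2|1}e^{-\varphi}dx_2 .
\]
At $x_1=x_1^*$ we have $\varphi=0$, so $Z=1$ and
$Z'=-\epsilon\langle f\rangle=0$. On this hyperplane the tilt therefore changes
$s$ by exactly $-\epsilon f(t)$. It changes $D(x^*)$ by
\[
-\epsilon f'(0)-\epsilon\mu(x^*) f(0)=-\epsilon a .
\]
Consequently at least one of $F^0$ and $F^\varphi$ has
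$|D(x^*)|\ge\epsilon a/2$. Call this drift $F$, and its density $\rho$.

\emph{Step 3: localization.} We have $\rho_I\asymp p_I$ for every $I$, and hence
$\rho_{2|1}\rho_\ex\asymp q$. Every derivative of $\log\rho$ of positive order
grows at most polynomially, so it is mild. Since $F\in\Fc(m',\delta/2)$ for
every $m'$, the functions $\nabla D$ and $\nabla\log q$ are mild as well. In
particular, $q^\eta$ is Lipschitz.

Let $r=c_1q_*^{2\eta}\le1$, with $c_1$ a small constant. On the ball of radius
$r$ about $x^*$ we have $q\asymp q_*$, so each of these mild functions is at
most $Cq_*^{-\eta}$ there. It follows that $\rho\asymp p(x^*)$ on the ball, and
that $D$ varies by at most $Cc_1q_*^\eta$. By (\ref{eq:a}), for small $c_1$ the
function $D$ keeps one sign on the ball and satisfies $|D|\ge c\,q_*^\eta$.

Fix a smooth nonzero function $\chi\ge0$ supported in the unit ball. In
(\ref{eq:vortex}) take
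\[
\psi=\lambda\,\chi\Big(\frac{x-x^*}r\Big),\qquad
\lambda=c_2\,r^{m+1}\min\{1,(\tau p(x^*))^{-1/2}\}.
\]
We have $v_1=\D_2\psi+\psi\,\D_2\log\rho$, and similarly for $v_2$. As
$q_*^{-\eta}\le C/r$, this gives
\[
|\D^\alpha v|\le C\lambda r^{-m-1}\le Cc_2\min\{1,(\tau p(x^*))^{-1/2}\},
\qquad|\alpha|\le m .
\]
For small $c_2$, therefore, $F+v\in\Fc$, and (i) holds.

The two records have the same initial law. By Girsanov's theorem their relative
entropy is
\[
\frac\tau2\int v\cdot G^{-1}v\;\rho\,dx\le Cc_2^2 ,
\]
which is at most $1/2$ for small $c_2$. Pinsker's inequality gives (ii). By
(\ref{eq:response}),
\[
\Delta:=|T(F+v)-T(F)|\ge c\,\lambda r^nq_*^{1+\eta}
\ge c\,q_*^{1+(2m+2n+3)\eta}\min\{1,(\tau p(x^*))^{-1/2}\}.
\]
As $\eta$ was arbitrary, this is (iii).

\emph{Step 4: conclusion.} For any estimator, (ii) implies that the two
probabilities of erring by at least $\Delta/2$ sum to at least $1/2$. Hence
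$\Err_\tau\ge\Delta/8$. Take the supremum over $x^*$.
\qed

\subsection{Properties}

The bound rests on a pair of systems with a common density, so it persists if
the exact stationary density is handed to the estimator. It holds for records
sampled at discrete times, which are functions of the continuous record. It
also holds for independent stationary records of total length $\tau$, since
relative entropies add.

The same pair limits error bars. Suppose a confidence interval covers $T(F)$
with probability at least $0.9$ for all $F\in\Fc$. By (ii), under either drift
of the pair it contains both flows with probability at least $0.3$. Its
worst-case expected length is therefore at least $c\,\M_{1+\eta}(\tau)$.

\section{The upper bound}\label{sect:upper}

We now show that Theorem~\ref{thm:lower} cannot be substantially strengthened.
The estimator uses the class $\Fc$, but not the true $u$ or $\rho$.

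\subsection{Pointwise estimates}

Let $j=u_1\rho$. Below, $z$ stands for a marginal $\rho_I$, for $j$, or for a
first derivative of one of these. In the case of $j$, the associated set $I$ is
$\{1,\dots,n\}$.

\begin{prop}\label{prop:point}
Let $0<\beta<1$, $m\ge1+1/\beta$ and $\tau\ge2$. There are estimators $\hat z$
such that, for all $F\in\Fc$ and all $x$,
\begin{equation}\label{eq:point}
E|\hat z-z|\le C\,p_I^{1-\beta}\min\{1,\tau^{(n+2)\beta}(\tau p_I)^{-1/2}\}.
\end{equation}
With certainty, they satisfy $|\hat z|\le Cp_I^{1-\beta}$ and
$\hat\rho_I\ge c\,p_I^{1+\beta}$.
\end{prop}

\pf
In each dimension take a smooth kernel $K$ supported in the unit ball, with
integral one and vanishing moments of orders $1,\dots,m$. Let $K_h$ be its
rescaling to width $h=\tau^{-\beta}$, again with integral one. Put
\[
\tilde\rho_I(x)=\frac1\tau\int_0^\tau K_h(x_I-X_{I,t})\,dt,\qquad
\tilde j(x)=\frac1\tau\int_0^\tau K_h(x-X_t)\,\big(dX_{1,t}-F^0_1(X_t)\,dt\big).
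\]
Estimate derivatives by differentiating the kernel. Let $\hat z$ be $\tilde z$
clipped to the interval $[c\,p_I^{1+\beta},Cp_I^{1-\beta}]$ for a density, and
to $[-Cp_I^{1-\beta},Cp_I^{1-\beta}]$ otherwise. By
Proposition~\ref{prop:tails}(a), the constants can be chosen so that these
intervals contain $z$. Clipping then does not increase the error, and
$|\hat z-z|\le Cp_I^{1-\beta}$ always. This proves (\ref{eq:point}) where
$p_I(x)<1/\tau$.

Suppose $p_I(x)\ge1/\tau$. The mean of $\tilde z$ is $K_h*z$, and $z$ has
bounded derivatives up to order $m-1$. The bias is therefore at most
\[
Ch^{m-1}\le C/\tau\le C\sqrt{p_I(x)/\tau}.
\]
Since $p_I^\beta$ is Lipschitz and $h\le p_I(x)^\beta$, we have
$\rho_I\le Cp_I(x)^{1-\beta}\le C\tau^\beta p_I(x)$ within distance $h$ of $x$.
The functions of $X_t$ being integrated are supported there and are bounded by
$Ch^{-n-1}$. Apply (\ref{eq:var}) to the time integrals, and the It\^o isometry
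to the martingale part of $\tilde j$ and its derivatives. The result is
\[
\Var\,\tilde z\le C\,h^{-2n-2}\,\tau^\beta\log\tau\;\frac{p_I(x)}\tau
\le C\,\tau^{2(n+2)\beta}\,\frac{p_I(x)}\tau .
\]
As $p_I$ is bounded, (\ref{eq:point}) follows.
\qed

\subsection{Derivation}

\begin{thm}\label{thm:upper}
Fix a reference system satisfying (\ref{eq:ref})--(\ref{eq:A}). Let
$0<\eta<1$, $\delta>0$ and $m\ge1+(2n+16)/\eta$. Then, for all $\tau\ge2$,
\[
\Err_\tau\le C\,\M_{1-\eta}(\tau^{1-\eta}).
\]
\end{thm}

\pf
Apply Proposition~\ref{prop:point} with $\beta=\eta/(2n+16)$, and put
\[
e(x)=\min\{1,\tau^{(n+4)\beta}(\tau p(x))^{-1/2}\}.
\]
Where $p<1/\tau$ we have $e=1$. Where $p\ge1/\tau$,
Proposition~\ref{prop:tails}(b) gives $p_I\ge c\,\tau^{-\beta}p$. In both
cases, $E|\hat z-z|\le Cp_I^{1-\beta}e$.

Let $\hat u_1$ be $\hat j/\hat\rho$ clipped to $[-\delta,\delta]$. Its error is
at most $2\delta$, and also at most
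$(|\hat j-j|+\delta|\hat\rho-\rho|)/\hat\rho$. Where $p\ge1/\tau$, the mean of
the latter is at most
\[
Cp^{-2\beta}\tau^{(n+2)\beta}(\tau p)^{-1/2}
\le C\tau^{(n+4)\beta}(\tau p)^{-1/2}.
\]
Hence $E|\hat u_1-u_1|\le Ce$ everywhere.

Write (\ref{eq:T}) as
\[
T=\int(F_1^0+u_1)\,\rho_\ex
\Big(\frac{\D_1\rho_{12}}{\rho_1}-\frac{\rho_{12}\,\D_1\rho_1}{\rho_1^2}\Big)dx,
\]
and define $\hat T$ by substituting the estimates. Both $1/\rho_1$ and
$1/\hat\rho_1$ are at most $Cp_1^{-1-\beta}$, and their mean absolute difference
is at most $Cp_1^{-1-3\beta}e$. Replace the factors one at a time, using the
deterministic bounds for all the others. The mean error of the integrand is
then at most
\[
C(1+|x|)^3\,q\;p_\ex^{-\beta}\,p_{12}^{-\beta}\,p_1^{-5\beta}\;e
\ \le\ C\,q^{1-15\beta}e .
\]
Here we used that each of the three marginals is at least $c\,q^2$, and that
polynomials are mild. Since $q^\beta$ is integrable,
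\[
E|\hat T-T|\le C\sup_xq^{1-16\beta}e .
\]
Finally, $16\beta\le\eta$ and $2(n+4)\beta\le\eta$, which gives the claim.
\qed

\section{Applications}\label{sect:apps}

\subsection{Application---Nearly linear systems}

Let $F^0=Ax$, where all eigenvalues of $A$ have negative real part. The
stationary covariance $\Sigma=(\sigma_{ij})$ solves $A\Sigma+\Sigma A^T+G=0$.
Conditions (\ref{eq:ref})--(\ref{eq:A}) hold with $S=-A\Sigma-G/2$,
$W=\frac12x^T\Sigma^{-1}x$ and $U=W+\text{const}$. Define $R\in[0,1)$ by
\[
R^2=1-\frac{\Var(x_2\,|\,x_1,x_3,\dots,x_n)}{\Var(x_2\,|\,x_1)},
\]
with the variances taken under $p$. For $n=3$, $R$ is the modulus of the partial
correlation of $x_2$ and $x_3$ given $x_1$. Every value in $[0,1)$ occurs,
because any positive definite $\Sigma$ is stationary for $A=-\Sigma^{-1}/2$ and
$B=I$.

\begin{thm}\label{thm:linear}
For a stable linear reference system, put $\kappa=\min\{1/2,\,1-R\}$. For every
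$\delta>0$, $0<\eta<1$ and $\tau\ge2$,
\[
c\,\tau^{-\kappa-\eta}\le\Err_\tau\le C\,\tau^{-\kappa+\eta}.
\]
The lower bound holds for every $m\ge2$, and the upper bound for
$m\ge1+(2n+16)/\eta$.
\end{thm}

\noindent Remark: At $R=0.9$ the exponent is $1/10$. The square-root theory for
exactly linear models~\cite{HL26} therefore does not extend to any $C^m$
neighborhood of such a model, however small.

\pf
Choose linear coordinates $y$ as follows. Let $y_1=x_1/\sqrt{\sigma_{11}}$. Let
$y_2$ be the standardized residual of the regression of $x_2$ on $x_1$. Let
$(y_3,\dots,y_n)$ be the whitened residuals of $(x_3,\dots,x_n)$ on $x_1$,
rotated so that $Ey_2y_3=R$ and $Ey_2y_k=0$ for $k>3$.

Under $q$, the vector $y$ is standard normal. Under $p$, its covariance has
eigenvalues $1+R$, $1-R$ and $1$. Thus
\[
q\asymp e^{-|y|^2/2},\qquad p\asymp e^{-W},\qquad |y|^2/2\ge(1-R)W,
\]
with equality in the last relation along a line. Maximizing first over each
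level set $W=t$, we find for $\theta>0$ and $\tau\ge1$ that
\[
\M_\theta(\tau)\asymp\sup_{t\ge0}\ e^{-\theta(1-R)t}\min\{1,\tau^{-1/2}e^{t/2}\}
=\tau^{-\min\{1/2,\ \theta(1-R)\}} .
\]
Now apply Theorems~\ref{thm:lower} and \ref{thm:upper}. The exponents are as
claimed because $(1+\eta)\kappa\le\kappa+\eta$ and
$(1-\eta)^2\kappa\ge\kappa-\eta$.
\qed

\subsection{Application---The stochastic gradient system revisited}

The nonlinear stochastic example in \cite[Sec.~VI]{Liang16} is
\begin{equation}\label{eq:grad}
dX=-\nabla V\,dt+\sqrt g\,dw,\qquad
V=\tfrac12(x_1^2x_2^2+x_2^2x_3^2+x_1^2+x_2^2+x_3^2),
\end{equation}
with $g>0$. It is a reference system, with $S=0$, $U=2V/g+\text{const}$ and
$W=|x|^2$.

\begin{thm}\label{thm:grad}
Take (\ref{eq:grad}) as the reference system, and let $\delta>0$, $0<\eta<1$ and
$\tau\ge2$. For each of the flows $T_{2\to1}$, $T_{3\to1}$, $T_{2\to3}$ and
$T_{1\to3}$,
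\[
c\,\exp\Big(-(2+\eta)\sqrt{\frac{\log\tau}g}\Big)\le\Err_\tau
\le C\,\exp\Big(-(2-\eta)\sqrt{\frac{\log\tau}g}\Big).
\]
For $T_{1\to2}$ and $T_{3\to2}$,
\[
c\,\tau^{-1/2}\le\Err_\tau\le C\,\tau^{-1/2+\eta}.
\]
The lower bounds hold for every $m\ge2$. The upper bounds hold for all $m$
larger than a number depending only on $\eta$.
\end{thm}

\noindent Remark: The slow flows include $T_{3\to1}$ and $T_{1\to3}$, which are
exactly zero for (\ref{eq:grad}). The theorem does not conflict with the
numerical results of \cite{Pires,HLN26}. A fit within a fixed finite family of
polynomials determines the drift everywhere from its values near the data. The
theorem shows that some such assumption, going beyond bounds on finitely many
derivatives, is indispensable for a power rate.

\pf
Consider $T_{2\to1}$. Gaussian integration gives
\[
p_{12}\propto\frac{e^{-(x_1^2x_2^2+x_1^2+x_2^2)/g}}{\sqrt{1+x_2^2}},\qquad
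p_{13}\propto\frac{e^{-(x_1^2+x_3^2)/g}}{\sqrt{1+x_1^2+x_3^2}},\qquad
p_1\asymp\frac{e^{-x_1^2/g}}{\sqrt{1+x_1^2}} .
\]
With $P=x_1^2x_2^2+|x|^2$, it follows that
\[
\frac{c\,e^{-P/g}}{1+|x|^2}\le q\le Ce^{-P/g},\qquad
p\propto e^{-(P+x_2^2x_3^2)/g}.
\]
Freezing has removed the confining term $x_2^2x_3^2$.

Put $\ell=\log\tau$, and let $\eta'>0$ be a small multiple of $\eta$. At the
point $x=(0,y,y)$ with $y^4=g\ell$, we have $p\le C/\tau$ and
$q\ge c\,\ell^{-1/2}e^{-2\sqrt{\ell/g}}$. Theorem~\ref{thm:lower}, applied with
$\eta'$, gives the lower bound.

For the upper bound we estimate $\M_{1-\eta'}(\tau^{1-\eta'})$. Points with
$p\ge\tau^{-(1-2\eta')}$ contribute at most $C\tau^{-\eta'/2}$, which is
negligible. At all other points, the inequality $x_2^2x_3^2\le P^2/4$ gives
\[
(1+P/2)^2\ge P+x_2^2x_3^2\ge(1-2\eta')g\ell-C .
\]
Hence $P\ge2\sqrt{(1-2\eta')g\ell}-C$, and
\[
q^{1-\eta'}\le C\exp\big(-2(1-\eta')\sqrt{(1-2\eta')\ell/g}\big).
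\]
Theorem~\ref{thm:upper} now gives the upper bound.

The flow $T_{3\to1}$ has the same frozen density $p_{12}p_{13}/p_1$. The two
flows into $x_3$ follow by the symmetry $x_1\leftrightarrow x_3$.

For the flows into $x_2$, note that $x_1$ and $x_3$ are independent under $p$
given $x_2$. The frozen density is then $p$ itself, and
$\M_\theta(\tau)\asymp\tau^{-1/2}$ for every $\theta\ge1/2$. The two theorems
give the remaining bounds.
\qed

\section{A flow that can be estimated}\label{sect:repair}

The slow rates are not forced by the property of causality or by the linear
formula. To show this, we make one more assumption on the reference system:
\begin{equation}\label{eq:uni}
\text{for each $x_1$, the function $p_{12}(x_1,\cdot)$ is unimodal.}
\end{equation}
It holds for every pair of components in both applications above.

\subsection{Derivation}

For $F\in\Fc$, define
\[
k=\rho_1\D_1\rho_{2|1}=\D_1\rho_{12}-\frac{\rho_{12}\,\D_1\rho_1}{\rho_1},
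\qquad
N=-\int_{-\infty}^{x_2}k(x_1,y)\,dy=\int_{x_2}^\infty k(x_1,y)\,dy,
\]
and put $\omega=N/\rho_{12}$. The two expressions for $N$ agree because
$\int k\,dx_2=0$. The function $\omega$ is the rate at which a conditional
quantile of $x_2$ moves as $x_1$ varies.

Let $\beta>0$ be small. In this section, $O(\beta)$ denotes an exponent bounded
by an absolute constant times $\beta$. Proposition~\ref{prop:tails} gives
$|k|\le Cp_{12}^{1-O(\beta)}$. Let $H$ be the half-line that starts at $x_2$
and leads away from the mode of $p_{12}(x_1,\cdot)$. By (\ref{eq:uni}), for
$\theta\ge\beta$,
\begin{equation}\label{eq:half}
\int_Hp_{12}(x_1,y)^\theta dy
\le p_{12}(x_1,x_2)^{\theta-\beta}\int p_{12}(x_1,y)^\beta dy
\le C\,p_{12}(x_1,x_2)^{\theta-\beta}.
\end{equation}
Computing $N$ along $H$, we obtain $|\omega|\le Cp_{12}^{-O(\beta)}$.

Since $\D_1\rho_{2|1}=-\D_2(\omega\rho_{2|1})$, an integration by parts turns
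(\ref{eq:T}) into
\begin{equation}\label{eq:Tomega}
T=\int\omega\,\D_2F_1\;\rho_{2|1}\rho_\ex\,dx .
\end{equation}
This identity is Eq.~(26a) of \cite{Pires}. We now replace the frozen density
by the true one, and define
\begin{equation}\label{eq:Tcirc}
T^\circ=\int\omega\,\D_2F_1\;\rho\,dx .
\end{equation}
The idea of averaging a derivative over the observed distribution, in order to
avoid extrapolation, is borrowed from the accumulated local effects of Apley
and Zhu~\cite{AZ}.

\subsection{Properties}

\begin{thm}\label{thm:repair}
Assume (\ref{eq:ref})--(\ref{eq:A}) and (\ref{eq:uni}), and let $F\in\Fc$.
\begin{itemize}
\item[(a)] {\bf (Property of causality)} If $F_1$ does not depend on $x_2$, then
$T^\circ=0$.
\item[(b)] If $F_1$ is a function of $(x_1,x_2)$ plus a function of
$(x_1,x_3,\dots,x_n)$, then $T^\circ=T$. In particular,
$T^\circ=a_{12}\sigma_{12}/\sigma_{11}$ for a linear system, and the two notions
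agree on all six flows of (\ref{eq:grad}).
\item[(c)] For every $\eta>0$ there is $m_0$ such that, for $m\ge m_0$,
$\delta>0$ and $\tau\ge2$, some estimator satisfies
\[
\sup_{F\in\Fc}E_F|\hat T^\circ-T^\circ(F)|\le C\tau^{-1/2+\eta}.
\]
\end{itemize}
\end{thm}

\noindent Remark: By (b) and (c), under (\ref{eq:uni}) the slow rates for $T$
disappear if $F_1$ is known to have the additive form in (b). They arise from
terms in which the source and the third components act jointly.

\pf
Part (a) is immediate. In (b), the function $\omega\,\D_2F_1$ depends only on
$(x_1,x_2)$. The densities in (\ref{eq:Tomega}) and (\ref{eq:Tcirc}) have the
same marginal $\rho_{12}$, so the integrals agree. For a Gaussian density,
$\omega=\sigma_{12}/\sigma_{11}$. Each component of the drift in
(\ref{eq:grad}) has the required additive form.

For (c), take $m\ge1+1/\beta$ and put $\varepsilon=\tau^{(n+2)\beta-1/2}$. By
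Proposition~\ref{prop:point},
$E|\hat z-z|\le C\varepsilon\,p_I^{1/2-\beta}$. Form $\hat k$ by substitution.
Replacing factors one at a time, and using $p_1\ge c\,p_{12}^{1+\beta}$, we get
\[
|\hat k|\le Cp_{12}^{1-O(\beta)},\qquad
E|\hat k-k|\le C\varepsilon\,p_{12}^{1/2-O(\beta)}.
\]
Define $\hat N$ by integrating $\hat k$ along $H$, with the appropriate sign.
By (\ref{eq:half}), $\hat N$ satisfies bounds of the same form. Put
$\hat\omega=\hat N/\hat\rho_{12}$. Since $p_{12}\ge c\,p^{1+\beta}$,
\[
|\omega|+|\hat\omega|\le Cp^{-O(\beta)},\qquad
E|\hat\omega-\omega|\le C\varepsilon\,p^{-1/2-O(\beta)}.
\]
The other factor in (\ref{eq:Tcirc}) is
\[
\rho\,\D_2F_1=\rho\,\D_2F_1^0+\D_2j-j\,\D_2\rho/\rho .
\]
This function and its estimate by substitution are both at most
$Cp^{1-O(\beta)}$ in modulus. Their mean absolute difference is at most
$C\varepsilon\,p^{1/2-O(\beta)}$.

Let $\hat T^\circ$ be the integral of the product of the two estimates. Then
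\[
E|\hat T^\circ-T^\circ|\le C\varepsilon\int p^{1/2-O(\beta)}dx\le C\varepsilon
\]
for small $\beta$. Choosing also $(n+2)\beta\le\eta$ completes the proof.
\qed

\section{Summary}\label{sect:summary}

We have studied how well the information flow of \cite{Liang16} can be
recovered from a stationary record of length $\tau$. The noise is constant and
nondegenerate, and the drift lies in a $C^m$ neighborhood of a reference system
satisfying (\ref{eq:ref})--(\ref{eq:A}). Let $p$ be the stationary density of
the reference system, and $q=p_{12}p_\ex/p_1$ its frozen density. For every
$\eta\in(0,1)$, the best worst-case error satisfies
\[
c\,\sup_x q^{1+\eta}\min\{1,(\tau p)^{-1/2}\}\ \le\ \Err_\tau\ \le\
C\,\sup_x q^{1-\eta}\min\{1,(\tau^{1-\eta}p)^{-1/2}\}.
\]
The first inequality holds for every $m\ge2$, and the second for
$m\ge1+(2n+16)/\eta$.

Up to these small losses in the exponents, the rate near a stable linear system
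is
\[
\tau^{-\min\{1/2,\,1-R\}} .
\]
Near the gradient system (\ref{eq:grad}), the rate for the four flows into
$x_1$ and $x_3$ is
\[
\exp\big(-2\sqrt{(\log\tau)/g}\big).
\]
No estimator, however constructed, improves on the lower bounds, and knowing
the stationary density does not help.

Under (\ref{eq:uni}), the modified flow $T^\circ$ keeps the property of
causality and the linear formula, and for large $m$ it can be estimated at
nearly the square-root rate. It is a different quantity from $T$, and we do not
derive it from a freezing argument. We have not determined the exact exponent
for a fixed small $m$, and we have not treated degenerate or state-dependent
noise.

\end{document}
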